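\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\vp}{\varepsilon}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\ent}{\mathsf H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Nonlinear Grothendieck inequalities for three players:\\ pairwise sources and almost perfect strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\beta^*$ and $\beta$ be the minimal and the complex injective norm of the tensor of a three-player XOR game. The ratio $\beta^*/\beta$ is unbounded, and Bri\"et and Vidick asked whether $\beta$ can tend to $0$ while $\beta^*$ stays bounded below. We show that this is impossible when the questions come from three independent sources, one for each pair of players: in that case $\beta\ge\exp(-C/\beta^*)$. If in addition the target sign is a product of three factors, each depending on two sources, then $(\beta^*)^2\le108\,\beta$. This covers every game in which two of the three questions are independent. For an arbitrary question distribution, if some player has at most $n$ questions, we show that $\beta^*>1-c(\eta)(\log n\log\log n)^{-2}$ forces $\beta\ge1-\eta$. The dependence on $n$ disappears when the questions of two players form an expander. It follows that random three-player XOR games of large constant clause density have entangled bias bounded away from $1$. We do not settle the question for unrestricted three-player games.
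\end{abstract}

\section{Games with pairwise sources}

We prove two theorems which bound the classical bias of a three-player XOR game from below in terms of its entangled bias. Both bear on a question of J.~Bri\"et and T.~Vidick, recalled after the statements.

A \emph{game} consists of a finite probability space $\Omega$ without null points, three random variables $x_1,x_2,x_3$ (the questions) and a function $s:\Omega\to[-1,1]$ (the expected target sign). Its tensor is $t=\E\,s\,e_{x_1}\otimes e_{x_2}\otimes e_{x_3}\in\ell_1\otimes\ell_1\otimes\ell_1$. With the notation of \cite{P} we set
\begin{align*}
\beta&=\|t\|_\vee=\sup|\E\,s\,f_1(x_1)f_2(x_2)f_3(x_3)|,\\
\beta^*&=\|t\|_{\min}=\sup\|\E\,s\,A_1(x_1)\otimes A_2(x_2)\otimes A_3(x_3)\|,
\end{align*}
where the $f_i(x)$ are unimodular complex numbers and the $A_i(x)$ are unitaries on finite dimensional spaces $H_i$. Thus $\beta^*$ is the entangled bias, and the bias $\beta$ can be achieved with one three-qubit GHZ state. The usual classical bias, in which $f_i=\pm1$, lies between $\beta/4$ and $\beta$, as one sees by expanding $\re(f_1f_2f_3)$.

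The game has \emph{pairwise sources} if $\Omega=U_1\times U_2\times U_3$ is a product of probability spaces and, for each $i$, the question $x_i$ does not depend on the coordinate $u_i$. So each source affects two players, and a player may see only part of the two sources that affect him.

\begin{thm}\label{thm1}
Consider a game with pairwise sources.
\begin{itemize}
\item[(i)] If $s=s_1s_2s_3$, where $s_i:\Omega\to[-1,1]$ does not depend on $u_i$, then
\begin{equation}\label{main}(\beta^*)^2\le108\,\beta.\end{equation}
\item[(ii)] For arbitrary $s$ we have $\beta\ge\exp(-C/\beta^*)$, where $C$ is an absolute constant.
\end{itemize}
Moreover, \eqref{main} holds for every game in which two of the three questions are independent, whatever the third question and the sign may be.
\end{thm}

The second theorem makes no assumption on sources, but requires $\beta^*$ to be close to $1$. The maximal correlation of two random variables $x,y$ is the least $\varrho$ such that $|\Cov(f(x),g(y))|\le\varrho\,(\Var f(x)\Var g(y))^{1/2}$ for all $f,g$.

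\begin{thm}\label{thm2}
For every $\eta>0$ there is $c>0$ such that a game satisfies $\beta\ge1-\eta$ in each of the following cases.
\begin{itemize}
\item[(i)] Some player has at most $n$ questions, $n\ge3$, and $\beta^*>1-c\,(\log n\log\log n)^{-2}$.
\item[(ii)] The questions $x_1,x_3$ have maximal correlation $\varrho$, and $\beta^*>1-c\,(1-\varrho)$.
\item[(iii)] We have $|\Cov(f(x_1),g(x_3))|\le c$ for all $\pm1$-valued $f,g$, and $\beta^*>1-c$.
\end{itemize}
\end{thm}

For two players $\beta^*\le K_G\beta$ by Grothendieck's inequality. For three players the ratio is unbounded \cite{PG}, and with $n$ questions it can be as large as $n^{1/4}$ up to a logarithmic factor \cite{BV,P}. Every real tensor is a multiple of the tensor of a game with independent questions, so no linear bound can replace \eqref{main}. In the examples of \cite{BV}, however, $\beta^*$ tends to $0$, and it is asked there whether this can be avoided.

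Bannink, Bri\"et, Buhrman, Labib and Lee \cite{BBBLL} showed that it cannot be avoided for line games, nor when all three questions are independent; in the latter case they obtain $(\beta^*)^8\le\beta$. Other results restrict the entangled state \cite{PG,BBLV}. For arbitrary three-player games and states, the closest result we know is that of Bene Watts and Helton \cite{WH}: if $\beta^*=1$ then $\beta=1$. Theorem \ref{thm2} is a stable form of this implication. Their theorem also covers commuting operator strategies, whereas our proof uses the tensor product structure.

Two ideas are borrowed from recent work. Testing an eigenvector against a product tensor of largest overlap is the ``argmax'' method of Jeronimo, Wu and Xu \cite{JWX}. The multiplicativity theorem \eqref{mult} below is from \cite{M}. We apply both to the kind of tensor studied in \cite{BV,P}: a rank one operator, viewed as a trilinear form on three Hilbert--Schmidt classes.

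Inner products are linear in the second variable, and $\|\cdot\|_2$ denotes the Hilbert--Schmidt norm on operators.

\begin{rem}\label{trace}
A \emph{trace function} of a game is a function on $\Omega$ of the form
$$F=\tr\big(a_1(x_1)a_2(x_2)a_3(x_3)\big),\qquad\|a_i(x)\|_2\le1,$$
with matrices of any compatible sizes. Clearly $|F|\le1$. Note that if $u,v,w$ are independent and the $b_i$ are scalar or matrix valued, then
\begin{equation}\label{int}\E\tr\big(b_1(v,w)\,b_2(w,u)\,b_3(u,v)\big)\end{equation}
is the trace of a product of three integral operators, whose Hilbert--Schmidt norms are $(\E\|b_i\|_2^2)^{1/2}$.

For every game and every trace function we have
\begin{equation}\label{blei}|\E\,sF|\le108\,\beta.\end{equation}
Inequalities of this kind go back to Blei \cite{Bl}; see also \cite{BBLV}. Here is a proof by the usual truncation. Let $M\le1$ be the supremum of the left side over all $F$. Let $u,v,w$ be independent vectors of random signs and put
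$$b_1=\langle v,a_1(x_1)w\rangle,\qquad b_2=\langle w,a_2(x_2)u\rangle,\qquad b_3=\langle u,a_3(x_3)v\rangle.$$
For fixed questions, $F=\E\, b_1b_2b_3$, $\E|b_i|^2\le1$ and, by Khintchine's inequality used twice, $\E|b_i|^4\le9$. Let $b_i'=b_i\min(1,3/|b_i|)$. Then $|b_i-b_i'|\le|b_i|^2/12$, so $b_i-b_i'$ has $L_2$-norm at most $1/4$. Replace $b_i$ by $b_i'$, one index at a time. By \eqref{int} each of the three errors is $1/4$ times a trace function. Hence $M\le27\beta+\frac34M$, which is \eqref{blei}.
\end{rem}

\begin{rem}\label{gamma}
For $\xi\in H_1\otimes H_2\otimes H_3$ let
$$\gamma(\xi)^2=\max\{\langle\xi,(X_1\otimes X_2\otimes X_3)\xi\rangle\mid X_i\ge0,\ \|X_i\|_2\le1\}.$$
If $V=V_1\otimes V_2\otimes V_3$, then the polar decomposition and Cauchy--Schwarz give
\begin{equation}\label{cs}
|\langle\xi,V\tau\rangle|^2\le\langle\xi,|V^*|\xi\rangle\,\langle\tau,|V|\tau\rangle
\le\gamma(\xi)^2\,\langle\tau,|V|\tau\rangle\prod\nolimits_i\|V_i\|_2.
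\end{equation}
A tensor product of tripartite vectors is regarded as tripartite, by grouping the factors player by player. Taking $\tau=\xi$ in \eqref{cs} we find
\begin{equation}\label{two}\gamma(\xi)^2=\|\xi\otimes\bar\xi\|_\vee,\end{equation}
the injective norm being now that of a product of three Hilbert spaces. We will use the following result of \cite{M}:
\begin{equation}\label{mult}\gamma(\xi\otimes\bar\xi)=\gamma(\xi)^2.\end{equation}
For completeness, a proof is included in \S4.
\end{rem}

Call an operator $K$ on $L_2(\Omega)$ \emph{admissible} if
$$Kr(\omega)=\E_{\omega'}\ k_1(x_1,x_1')\,k_2(x_2,x_2')\,k_3(x_3,x_3')\,r(\omega'),$$
where $x_i'=x_i(\omega')$ and each $k_i$ is a positive semidefinite kernel such that $\E_{\omega'}|k_i(x,x_i')|^2\le1$ for every question $x$. The admissible operators are positive and form a compact set.

\begin{lem}\label{kernel}
For every game, $(\beta^*)^2\le\max\{\langle s,Ks\rangle\mid K\text{ admissible}\}$.
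\end{lem}

\begin{proof}
Replacing each unitary $A$ by $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$, we may assume that the $A_i(x)$ are self-adjoint. Then $Q=\E\,s\bigotimes_iA_i(x_i)$ is self-adjoint. Let $Q\psi=\lambda\psi$ with $\psi\ne0$ and $|\lambda|=\|Q\|$. Choose $X_1,X_2,X_3$ attaining $\gamma(\psi)$, and set
$$a_i(x)=X_iA_i(x),\qquad\Theta=\gamma(\psi)^{-2}\,\psi\psi^*\in S_2(H_1)\otimes S_2(H_2)\otimes S_2(H_3).$$
Then $\|a_i(x)\|_2=1$, and $\gamma(\Theta)=1$ by \eqref{mult}. Since $\psi$ is an eigenvector,
$$\lambda=\gamma(\psi)^{-2}\langle\psi,(X_1\otimes X_2\otimes X_3)Q\psi\rangle=\Big\langle\Theta,\ \E\,s\bigotimes\nolimits_ia_i(x_i)\Big\rangle.$$
Let $\mu_i$ be the law of $x_i$ and let $\delta_x=1_{\{x\}}/\mu_i(x)\in L_2(\mu_i)$. Define $V_i:L_2(\mu_i)\to S_2(H_i)$ by $V_i\delta_x=a_i(x)$, so that $\|V_i\|_2^2=\E\|a_i(x_i)\|_2^2=1$. With $\tau=\E\,s\bigotimes_i\delta_{x_i}$ we have $\lambda=\langle\Theta,V\tau\rangle$. Therefore \eqref{cs} gives
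$$\lambda^2\le\langle\tau,|V|\tau\rangle=\langle s,Ks\rangle,\qquad\text{where }k_i(x,x')=\langle\delta_x,|V_i|\delta_{x'}\rangle.$$
This $K$ is admissible, because $\E_{\omega'}|k_i(x,x_i')|^2=\|\,|V_i|\delta_x\|^2=\|a_i(x)\|_2^2=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1} (i) and of the last assertion]
Let $\cl T$ be the set of functions
$$\tr\big(a_1(u_2,u_3)\,a_2(u_3,u_1)\,a_3(u_1,u_2)\big),\qquad\|a_i\|_2\le1\text{ pointwise}.$$
It contains the trace functions of the game and all products $s_1s_2s_3$ as in (i).

\medskip\noindent{\bf Claim:} If $K$ is admissible and $F\in\cl T$, then $KF$ is a trace function of the game.

\medskip
Indeed, $KF(\omega)$ is an expression \eqref{int} in the independent variables $u_1',u_2',u_3'$, with
$$b_1(u_2',u_3')=k_1\big(x_1(\omega),\,x_1(u_2',u_3')\big)\,a_1(u_2',u_3'),$$
and similarly for $b_2,b_3$. The function $b_i$ depends on $\omega$ only through $x_i(\omega)$, and $\E\|b_i\|_2^2\le1$. This proves the claim. In case (i) it shows that $Ks$ is a trace function, so \eqref{main} follows from Lemma \ref{kernel} and \eqref{blei}.

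Now consider any game in which, say, $x_1$ and $x_3$ are independent. Let $Z$ be a random table, independent of $(x_1,x_3)$, which contains for each value of that pair a sample from the conditional law of $(x_2,s)$. Take $u_1=x_3$, $u_3=(x_1,Z)$ and $u_2$ constant, and read $(x_2,s)$ from the table. This realizes the same tensor with pairwise sources and with $s$ not depending on $u_2$. So (i) applies.
\end{proof}

\begin{rem}
Suppose that the players, sharing any entangled state, write $b$ bits on a blackboard and announce a sign determined by these bits. The probability of each transcript has the form $\langle\psi,\bigotimes_iE_i(x_i)\psi\rangle$ with $0\le E_i\le1$. Since contractions are averages of unitaries, the correlation of the announced sign with $s$ is at most $2^b\beta^*$. Whenever \eqref{main} holds, this is at most $2^b(108\beta)^{1/2}$. Thus for such games the discrepancy lower bound on communication survives arbitrary entanglement, up to a factor $2$ and an additive constant. Compare \cite{BBLV}, where the distribution is arbitrary and the state is restricted.
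\end{rem}

\section{Arbitrary signs}

For general $s$ we do not know that $Ks$ is a trace function. We will show instead that the functions $K^js$, $j\ge1$, have small entangled bias, and then pass to $j=0$ by polynomial approximation.

\begin{rem}
For $r:U_1\times U_2\times U_3\to[-1,1]$ let $\|r\|_\square=\sup|\E\,r\,s_1s_2s_3|$, with the $s_i$ as in Theorem \ref{thm1} (i). If $A_i$ is unitary valued and does not depend on $u_i$, then
\begin{equation}\label{oct}\|\E\,r\,A_1\otimes A_2\otimes A_3\|^8\le\|r\|_\square.\end{equation}
The argument is of the same type as those of \cite{BBBLL,BP}. Haagerup's inequality \cite[Lemma 2.4]{H} states that $\|\E\,W\otimes D\|^2\le\|\E\,W\otimes\bar W\|\,\|\E\,D\otimes\bar D\|$, and the first factor is at most $1$ for unitary $W$. Apply it with $W=A_1$ and $D=\E_{u_1}\,r\,A_2\otimes A_3$. This removes $A_1$ and doubles the variable $u_1$. A second application removes the two copies of $A_2$ and doubles $u_2$. A third removes the four copies of $A_3$ and doubles $u_3$. So the left side of \eqref{oct} is at most
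$$\E\prod\nolimits_{a,b,c\in\{0,1\}}r(u_1^a,u_2^b,u_3^c).$$
Fix $u_1^1,u_2^1,u_3^1$. Each factor other than $r(u_1^0,u_2^0,u_3^0)$ then omits one of the three remaining variables, and \eqref{oct} follows.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm1} (ii)]
Let $q=\langle\psi,\bigotimes_iA_i(x_i)\psi\rangle$, with $\psi$ a unit vector and the $A_i(x)$ self-adjoint unitaries. We must bound $\langle s,q\rangle$.

We work in the real space $L_2(\Omega)$, with unit ball $B$. The real part of an admissible operator is an average of two admissible operators. By Lemma \ref{kernel} and homogeneity, every real $r$ satisfies $\langle r,q\rangle\le\max_K\langle r,Kr\rangle^{1/2}$. The right side is the support function of the compact set $\bigcup_K(\re K)^{1/2}B$. Hence $q$ lies in the convex hull of this set, say $q=\sum p_j(\re K_j)^{1/2}r_j$ with $r_j\in B$. Let $L=\sum p_j\re K_j$. By Cauchy--Schwarz,
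\begin{equation}\label{dom}\langle r,q\rangle^2\le\langle r,Lr\rangle\qquad\text{for all real }r.\end{equation}

Applying \eqref{int} to the functions $|k_i(x_i,\cdot)|$ gives $\E_{\omega'}\prod_i|k_i(x_i,x_i')|\le1$. So $L$ is a contraction on $L_\infty$, and since it is positive its spectrum lies in $[0,1]$.

Let $j\ge1$. By the Claim of \S1, used $j$ times, $L^j(s_1s_2s_3)$ is a convex combination of trace functions of the game. As $L$ is self-adjoint, \eqref{blei} gives $\|L^js\|_\square\le108\beta$. Since $|L^js|\le1$, we deduce from \eqref{oct} that
\begin{equation}\label{mom}|\langle L^js,q\rangle|\le(108\beta)^{1/8}\qquad(j\ge1).\end{equation}

Let $m\ge1$, let $T_{2m+1}$ be the Chebyshev polynomial, and define a polynomial $P$ by
$$(2m+1)\,y\,P(y^2)=(-1)^mT_{2m+1}(y).$$
Then $P(0)=1$, and $yP(y)^2\le(2m+1)^{-2}$ on $[0,1]$. The moduli of the coefficients of $P$ have sum at most $(1+\sqrt2)^{2m+1}/(2m+1)\le6^m$. We apply \eqref{dom} to $r=P(L)s$, and \eqref{mom} to the terms of $s-P(L)s$. Taking the supremum over $q$ we obtain
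$$\beta^*\le\frac1{2m+1}+6^m(108\beta)^{1/8}.$$
The choice $m=\lceil1/\beta^*\rceil$ gives $108\beta\ge(\beta^*/2)^8\,6^{-8m}$, whence the result.
\end{proof}

\section{Almost perfect strategies}

We turn to Theorem \ref{thm2}. Enlarging $\Omega$, we may assume that $s=\pm1$; this changes neither $t$ nor the law of the questions.

Fix a unit vector $\psi\in H_1\otimes H_2\otimes H_3$. The group $\cl G=U(H_1)\times U(H_2)\times U(H_3)$ acts on this space. We write $\pi_i(g)$ for the $i$-th component of $g$, and we set
$$|g|=\|g\psi-\psi\|,\qquad N_k=\ker\pi_k.$$
Then $|gg'|\le|g|+|g'|$ and $|g^{-1}|=|g|$. Let
$$\cl D(g)=\min\{|n_1|+|n_2|+|n_3|\mid g=n_1n_2n_3,\ n_k\in N_k\}.$$
A triple of scalars with product $1$ is a product of central elements of $N_1$ and $N_3$ of length $0$. So if $\sigma=\pm1$ and $\sigma g$ means $g$ with one component multiplied by $\sigma$, then $|\sigma g|$ and $\cl D(\sigma g)$ do not depend on the component chosen. As in \cite{WH}, the role of the number three is that a commutator of $N_k$ and $N_l$, $k\ne l$, acts on a single player.

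\begin{rem}\label{sort}
If $g$ is a product of at most $2^p$ elements of $N_1\cup N_2\cup N_3$, each of length at most $\delta$, then
\begin{equation}\label{eqsort}\cl D(g)\le(2p+3)\,2^p\delta.\end{equation}
Indeed, assign to each letter a type $k$ such that it lies in $N_k$, and let $g'$ be the word obtained by deleting the letters of type $1$. Then $g=n_gg'$ with $n_g\in N_1$ and $|n_g|\le(p+1)2^p\delta$. This follows by induction on $p$: if $g=ab$ is cut in halves, then $n_g=n_a\,(a'n_ba'^{-1})$, so $|n_g|\le|n_a|+|n_b|+2^p\delta$. Next extract the letters of type $2$ from $g'$ in the same way. What is left lies in $N_3$ and has length at most $2^p\delta$.
\end{rem}

\begin{rem}\label{argmax}
Let $w$ be a finitely valued random element of $\cl G$ with $|w|\le\alpha$. Then there are a trilinear form $T$ of norm $1$ and a product of unit vectors $\phi=\phi_1\otimes\phi_2\otimes\phi_3$ such that
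\begin{equation}\label{weak}T(\phi)=1,\qquad\E\big(1-\re T(w\phi)\big)\le\alpha^2.\end{equation}
To see this, note that the self-adjoint operator $R=\E(w+w^{-1})/2$ has an eigenvalue $\lambda\ge1-\alpha^2/2$. Let $\xi$ be a corresponding eigenvector with $\|\xi\|_\vee=1$, let $T=\langle\xi,\cdot\rangle$, and choose $\phi$ with $T(\phi)=1$. Then $T(R\phi)=\lambda$ and $|T(w^{-1}\phi)|\le1$, which gives \eqref{weak}.

Moreover, for every unit vector $v\in H_1$,
\begin{equation}\label{mono}
T(v,\phi_2,\phi_3)=\langle\phi_1,v\rangle,\qquad
\|T(v,\cdot,\phi_3)\|^2+\|T(v,\phi_2,\cdot)\|^2\le1+|\langle\phi_1,v\rangle|^2,
\end{equation}
and likewise for the other players. The identity holds because a linear form of norm $1$ which equals $1$ at $\phi_1$ must be $\langle\phi_1,\cdot\rangle$. For the inequality, take $a\perp\phi_1$, $b\perp\phi_2$, $c\perp\phi_3$ and expand $T(\phi_1+ya,\phi_2+yb,\phi_3+yc)$ to second order in the real variable $y$. Since $\|T\|=1$ we get
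$$\re\big(T(a,b,\phi_3)+T(a,\phi_2,c)+T(\phi_1,b,c)\big)\le\tfrac12(\|a\|^2+\|b\|^2+\|c\|^2).$$
Replacing $(a,b,c)$ by $(ia,-ib,-ic)$ changes only the sign of the third term, which may therefore be dropped. Optimizing over $b,c$ gives $\|T(a,\cdot,\phi_3)\|^2+\|T(a,\phi_2,\cdot)\|^2\le\|a\|^2$. Finally, if $v=\zeta\phi_1+a$, passing from $a$ to $v$ adds $|\zeta|^2$ to each term on the left, and $\|a\|^2=1-|\zeta|^2$.
\end{rem}

\begin{lem}\label{round}
Let $B_i(x)$ be unitaries on $H_i$ and let $g(\omega)=(B_1(x_1),B_2(x_2),B_3(x_3))$. Suppose that $\cl D(s(\omega)g(\omega))\le\Delta$ on a set $E$ of probability at least $1-p$. Then $\beta\ge1-2p-C\sqrt\Delta$, where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Given a player $i$, we denote the two other indices by $k<l$. For each question $x$ of player $i$ that occurs in $E$, choose a point of $E$ where it occurs, and factor $sg$ at that point, with the sign placed outside component $i$. We obtain elements $m_k^{i,x}\in N_k$ and $m_l^{i,x}\in N_l$, of length at most $\Delta$, such that
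$$\pi_i(m_k^{i,x}m_l^{i,x})=B_i(x).$$
For the remaining questions we set these elements equal to $1$.

Now let $\omega\in E$ and $(\sigma_1,\sigma_2,\sigma_3)=(s(\omega),1,1)$. Choose $n_j\in N_j$, of length at most $\Delta$, with $\pi_i(n_1n_2n_3)=\sigma_iB_i(x_i)$ for all $i$. For each player $i$ we compare the two factorizations by setting
$$z_k=n_k^{-1}m_k^{i,x_i}\in N_k,\qquad z_l=n_l^{-1}m_l^{i,x_i}\in N_l,\qquad e=z_kn_l^{-1}z_k^{-1}n_l\in N_k\cap N_l.$$
From $\pi_i(n_kz_kn_lz_l)=\sigma_i\pi_i(n_kn_l)$ we get
\begin{equation}\label{rel}\pi_i(z_kz_l)=\sigma_i\,\pi_i(e).\end{equation}
Let $W(\omega)$ be the list formed by $n_1,n_2,n_3$ and, for each of the three players, by
$$z_k,\qquad z_l,\qquad e,\qquad ez_l^{-1},\qquad z_k^{-1}e.$$
These $18$ elements have length at most $8\Delta$. Apply Remark \ref{argmax} to a uniform member of $W(\omega)$, with $\omega$ conditioned on $E$. We obtain $T$ and $\phi$, not depending on $\omega$, such that
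$$\kappa(\omega)^2=\sum\nolimits_{w\in W(\omega)}\big(1-\re T(w\phi)\big)\quad\text{satisfies}\quad\E(\kappa^2\mid E)\le18\,(8\Delta)^2.$$
Note that $|1-T(w\phi)|\le\sqrt2\,\kappa$ for each $w$ in the list, since $|T(w\phi)|\le1$.

Fix $\omega\in E$ and a player $i$. By \eqref{rel}, the elements $z_k\in N_k$ and $ez_l^{-1}\in N_l$ have the same $i$-th component up to sign. Hence, for $v=\pi_i(z_k)\phi_i$, both squared norms in \eqref{mono} are at least $1-2\kappa^2$. The same holds for $v=\pi_i(z_l)\phi_i$, using $z_l\in N_l$ and $z_k^{-1}e\in N_k$. Thus the numbers $\zeta_{ij}=\langle\phi_i,\pi_i(z_j)\phi_i\rangle$ satisfy
\begin{equation}\label{scal}\|\pi_i(z_j)\phi_i-\zeta_{ij}\phi_i\|\le2\kappa\qquad(j=k,l).\end{equation}
Also $\langle\phi_i,\pi_i(e)\phi_i\rangle=T(e\phi)=1+O(\kappa)$ by \eqref{mono}. With \eqref{rel} and \eqref{scal} this gives
\begin{equation}\label{phase}\zeta_{ik}\zeta_{il}=\sigma_i+O(\kappa).\end{equation}

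For $j\ne i$ let $v_{ij}=\pi_i(m_j^{i,x_i})\phi_i$. This unit vector depends only on the question $x_i$. Put
$$F=T(\phi_1,v_{21},v_{31})\ T(v_{12},\phi_2,v_{32})\ T(v_{13},v_{23},\phi_3).$$
By \eqref{scal} we have $v_{ij}=\zeta_{ij}\pi_i(n_j)\phi_i+O(\kappa)$. Since $T(n_j\phi)=1+O(\kappa)$, the $j$-th factor of $F$ equals $\prod_{i\ne j}\zeta_{ij}+O(\kappa)$. By \eqref{phase},
$$F=s+O(\kappa)\quad\text{on }E.$$

It remains to replace the vectors by scalars. Each factor of $F$ has the form $\langle a,b\rangle$, with $\|a\|\le1=\|b\|$, where $a$ is known to one player and $b$ to another. Put $\sgn y=y/|y|$, $\sgn0=1$, and $\zeta=\sgn\langle a,b\rangle$. Then $\|b-\zeta a\|^2\le2(1-|F|)\le2|F-s|$. For a standard complex Gaussian vector $G$,
$$\E_G\,\big|\overline{\sgn\langle G,a\rangle}\,\sgn\langle G,b\rangle-\zeta\big|\le2\,\E_G\frac{|\langle G,b-\zeta a\rangle|}{|\langle G,b\rangle|}=O(\|b-\zeta a\|),$$
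by H\"older's inequality, since $|\langle G,b\rangle|^{-1}\in L_{3/2}$. Do this for the three factors, and let $f_i(x_i)$ be the product of the two phases belonging to player $i$. Then $\E_G|f_1f_2f_3-s|=O(\sqrt\kappa)$ on $E$. Averaging over $\omega$, with the trivial bound outside $E$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Write the hypothesis as $\beta^*>1-\vp$. Choose unitaries $A_i(x)$ and a unit vector $\psi$ such that $h(\omega)=(A_1(x_1),A_2(x_2),A_3(x_3))$ satisfies $\re\E\,s\langle\psi,h\psi\rangle\ge1-\vp$. Equivalently,
\begin{equation}\label{err}\E\,|sh|^2\le2\vp.\end{equation}

$\bullet$ Case (i). Say that player $1$ has at most $n$ questions. We may assume $\eta<1$; let $p=\eta/8$. Call $\omega$ \emph{good} if $|s(\omega)h(\omega)|\le\delta=(2\vp/p)^{1/2}$. By \eqref{err} the other points have total probability at most $p$. Form a graph on the disjoint union of the three question sets, joining two questions when they occur at the same good point, and discard the isolated vertices.

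We cut this graph by the usual ball growing procedure \cite{LR}. As long as a question $y$ of player $1$ remains, let $S_r$ be the set of remaining vertices at distance at most $r$ from $y$, distances being measured in the original graph. Let $w_r$ be $1/n$ plus the probability of the good points whose three questions lie in $S_r$. Since $1/n\le w_r\le2$, there is $r=O(p^{-1}\log n)$ with $w_{r+1}\le(1+p/2)w_r$. We remove $S_r$ and call it a cluster. Its \emph{root} is any good point at which $y$ occurs.

There are at most $n$ clusters, so their weights $w_r$ have sum at most $2$. Consider a good point whose questions do not all end in one cluster. When the first of them is removed, the point is counted in $w_{r+1}-w_r$. Such points therefore have total probability at most $p$. The remaining good points form a set $E$ of probability at least $1-2p$.

For a question $x$ of player $i$ in a cluster with root $\omega_0$, put
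\begin{equation}\label{defB}B_i(x)=A_i(x_i(\omega_0))^{-1}A_i(x),\quad\text{multiplied by }s(\omega_0)\text{ if }i=1.\end{equation}
For other questions put $B_i(x)=1$. Each $\omega\in E$ is linked to its root by a chain of good points $\omega_0,\omega_1,\dots,\omega_\ell=\omega$, with $\ell=O(p^{-1}\log n)$, in which consecutive points share a question. Up to the placement of signs, $s(\omega)g(\omega)$ is the product of the elements
$$s(\omega_{j-1})s(\omega_j)\,h(\omega_{j-1})^{-1}h(\omega_j)\qquad(1\le j\le\ell).$$
Each has length at most $2\delta$. Each lies in some $N_k$, if we place its sign outside the component of the shared question. By \eqref{eqsort},
$$\cl D(sg)\le C(\eta)\sqrt\vp\,\log n\log\log n=C(\eta)\sqrt c\quad\text{on }E.$$
For $c$ small enough, Lemma \ref{round} gives $\beta\ge1-\eta$.

$\bullet$ Cases (ii) and (iii). Here $\vp\le c$. View $\psi$ as an operator $Y:\bar H_2\to H_1\otimes H_3$ and let $\Sigma=|Y^*|$. Consider the self-adjoint operators
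$$u(x)=A_1(x)\Sigma A_1(x)^*,\qquad v(x)=A_3(x)^*\Sigma A_3(x)$$
on $H_1\otimes H_3$, which have Hilbert--Schmidt norm $1$. The Araki--Yamagami inequality \cite{AY} says that $\|\,|X|-|X'|\,\|_2\le\sqrt2\,\|X-X'\|_2$. Apply it to the adjoints of the operators associated with $sh\psi$ and $\psi$, and conjugate by $A_3(x_3)^*$. By \eqref{err} we get
$$\E\|u(x_1)-v(x_3)\|_2^2\le4\vp.$$
Write $\Var u=\E\|u-\E u\|_2^2=1-\|\E u\|_2^2$. In case (ii) the left side is at least
$$\Var u+\Var v-2\varrho\,(\Var u\Var v)^{1/2}\ge(1-\varrho)\Var u.$$
In case (iii) the real Grothendieck inequality gives
$$1-2\vp\le\E\langle u,v\rangle\le\langle\E u,\E v\rangle+K_Gc\le\|\E u\|_2+K_Gc.$$
In both cases $\Var u=O(c)$. Hence there is a point $\omega_0$ such that, with $x^0=x_1(\omega_0)$,
$$\E\|u(x_1)-u(x^0)\|_2^2+|s(\omega_0)h(\omega_0)|^2=O(c).$$
Define all the $B_i(x)$ by \eqref{defB}, with this single root.

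Fix $\omega$ and let $b=A_1(x^0)^{-1}A_1(x_1)$. Maximizing over unitaries $b'$ on $H_2$ we find
$$\max\re\langle\psi,(b\otimes b'\otimes1)\psi\rangle=\|Y^*bY\|_1=\|\Sigma b\Sigma\|_1\ge\tr(\Sigma b\Sigma b^*)=1-\tfrac12\|u(x_1)-u(x^0)\|_2^2.$$
So some $n_3=(b,b',1)$ has length at most $\|u(x_1)-u(x^0)\|_2$. If we place all the signs of $s(\omega)g(\omega)$ in the second component, then $s(\omega)g(\omega)n_3^{-1}\in N_1$. Consequently
$$\cl D(s(\omega)g(\omega))\le|s(\omega)h(\omega)|+|s(\omega_0)h(\omega_0)|+2|n_3|,$$
and $\E\,\cl D(sg)^2=O(c)$. We conclude by Lemma \ref{round}, with $\Delta=c^{1/4}$ and $p=O(c^{1/2})$.
\end{proof}

It is shown in \cite{WHKN} that a random game with $n$ questions per player and $C_0n$ clauses, $C_0$ large, has no perfect entangled strategy with high probability. Theorem \ref{thm2} gives a gap that does not depend on $n$.

\begin{cor}
There are constants $C_0,c_0>0$ with the following property. Choose $m\ge C_0n$ clauses independently and uniformly in $\{1,\dots,n\}^3\times\{\pm1\}$, and let $(x_1,x_2,x_3,s)$ be uniformly distributed on this list. Then $\beta^*\le1-c_0$ with probability at least $1-3(8e^{-3})^n$.
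\end{cor}

\begin{proof}
Let $b=(6n/m)^{1/2}$. By Hoeffding's inequality and a union bound over $\pm1$-valued functions, two things hold with the stated probability. The classical bias is at most $b$. For all $\pm1$-valued $f,g$, the average $\E f(x_1)g(x_3)$ is within $b$ of its value under the uniform law. Then $\beta\le4b$ and $|\Cov(f(x_1),g(x_3))|\le3b$. For $C_0$ large we apply Theorem \ref{thm2} (iii) with $\eta=1/2$.
\end{proof}

The following questions are left unanswered:

-- does $\beta^*\ge\lambda>0$ imply $\beta\ge c(\lambda)>0$ for every three-player game? In particular, can the logarithms be removed from Theorem \ref{thm2} (i)?

-- can the bound in Theorem \ref{thm1} (ii) be made polynomial?

-- what is the best exponent in \eqref{main}?

\section{Multiplicativity}

We prove \eqref{mult}, for which we claim no novelty. The argument uses conditioning on measured sites, as in \cite{BH}, and the following form of the substate theorem of \cite{JRS}. We write $\ent$ for the von Neumann entropy and $D(\cdot\|\cdot)$ for the relative entropy.

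\begin{rem}\label{sub}
Let $g$ be an operator with $\|g\|_2=1$, let $\rho=gg^*$, let $\sigma$ be a state and let $\Lambda>0$. Then there is $g'$ such that
$$g'g'^*\le e^\Lambda\sigma,\qquad\|g'\|_2\le2,\qquad\|g-g'\|_2^2\le(D(\rho\|\sigma)+1)/\Lambda.$$
Indeed, let $Z=(\rho-e^\Lambda\sigma)_+$, let $P$ be its support and let $a=\tr P\rho$. Then $\tr Z\le a\le1$ and $a\ge e^\Lambda\tr P\sigma$. Monotonicity of $D$ under the measurement $(P,1-P)$ gives $D(\rho\|\sigma)\ge a\Lambda-1$. Since $gg^*\le e^\Lambda\sigma+Z$, we can write $g=(e^\Lambda\sigma)^{1/2}U+Z^{1/2}U'$ with contractions $U,U'$. We take the first term for $g'$.
\end{rem}

\begin{proof}[Proof of \eqref{mult}]
Assume $\|\xi\|=1$ and $H_i=\mathbb C^d$, $d\ge2$. Since $\gamma$ is supermultiplicative,
$$\Gamma=\lim\gamma(\xi^{\otimes j})^{1/j}=\sup\gamma(\xi^{\otimes j})^{1/j}$$
exists and lies in $[\gamma(\xi),1]$. By \eqref{two}, replacing some factors $\xi$ by $\bar\xi$ does not change $\gamma$. So it suffices to show that $\Gamma\le\gamma(\xi)$.

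Let $N$ be even and let $\Psi=(\xi\otimes\bar\xi)^{\otimes N/2}$, whose $N$ factors we call \emph{sites}. By \eqref{two} there are unit vectors $f_i\in(\mathbb C^d)^{\otimes N}$ with
$$|\langle\Psi,f_1\otimes f_2\otimes f_3\rangle|=\|\Psi\|_\vee=\Gamma^Ne^{-o(N)}.$$
Fix vectors $e_1,\dots,e_L\in\mathbb C^d$ such that the matrices $e_\alpha e_\alpha^*$ have sum $1$ and span $M_d$. To measure a site means to apply this measurement.

Take a uniformly random site and a uniformly random set of $j$ other sites. In the state $f_i$, consider the conditional entropy of the site given the outcomes of measuring the set. Let $a(j)$ be its expectation, summed over $i=1,2,3$. Let $b(j)$ be the same quantity when we condition on the unmeasured set. By strong subadditivity $a$ and $b$ are nonincreasing. Also $0\le a\le3\log d$.

\medskip\noindent{\bf Claim:} For each $\delta\in(0,1)$ there is an integer $K=K(\delta,d)$ such that $a(Km)\le b(m)+\delta$ whenever $m\ge1$ and $(K+1)m<N$.

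\medskip
Take a random set $J$ of $m$ sites and measure $Km$ other random sites in succession. For each $i$ the mutual information between $J$ and all the outcomes is at most $m\log d$. By the chain rule there is $j<Km$ such that the mutual information between $J$ and outcome number $j+1$, given the first $j$ outcomes, is at most $3K^{-1}\log d$, in expectation and summed over $i$.

Our measurement is an injective linear map on $M_d$, so it has a completely bounded left inverse. By Pinsker's inequality, the conditional state of $J$ and of site number $j+1$ is therefore at expected trace distance $O_d(K^{-1/2})$ from the product of its two marginals. The conditional entropy of a $d$-dimensional system has a modulus of continuity that depends only on $d$ \cite{AF}. Thus, for $K$ large, conditioning further on $J$ lowers $a(j)$ by at most $\delta$. By strong subadditivity the resulting quantity is at most $b(m)$. Since $a(Km)\le a(j)$, the claim follows.

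Let $B=\lceil1/\delta\rceil$ and $\ell=\lceil3\delta^{-1}\log d\rceil$. For $N$ large put
$$r_j=(BK)^j\lfloor N/(3(BK)^\ell)\rfloor\qquad(0\le j\le\ell).$$
For some $j<\ell$ we have $a(r_j)-a(r_{j+1})\le\delta$. Set $r=r_j$ and $m=Br$. Then $r\le\delta m$, the ratio $m/N$ is bounded below in terms of $\delta$ and $d$, and by the claim $a(r)\le b(m)+2\delta$.

Choose disjoint random sets $R,S$ of $r$ and $m$ sites. Measuring $R$ in the state $f_i$ gives a decomposition
$$f_i=\sum\nolimits_o\sqrt{p_{i,o}}\ e_o\otimes g_{i,o},$$
where $o$ runs over the $L^r$ outcomes, $e_o$ is the corresponding product of vectors $e_\alpha$, and $g_{i,o}$ is a unit vector. We view $g_{i,o}$ as an operator from the conjugate space of the sites outside $R\cup S$ to the space of $S$. Let $\rho_{i,o}=g_{i,o}g_{i,o}^*$, and let $\sigma_{i,o}$ be the product of its $m$ one-site marginals.

We have $D(\rho_{i,o}\|\sigma_{i,o})=\ent(\sigma_{i,o})-\ent(\rho_{i,o})$. By the chain rule the expected entropy of $S$, summed over $i$, is at least $m\,b(m)$. Conditioning on the outcomes lowers this sum by at most $3r\log L$. So for some choice of $R$ and $S$,
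$$\sum\nolimits_{i,o}p_{i,o}\,D(\rho_{i,o}\|\sigma_{i,o})\le m\,a(r)-m\,b(m)+3r\log L\le C_d\,\delta m.$$

Apply Remark \ref{sub} to each $g_{i,o}$, with $\Lambda=100(C_d\delta m+1)$, and let $f_i'=\sum_o\sqrt{p_{i,o}}\,e_o\otimes g_{i,o}'$. The map $(y_o)\mapsto\sum e_o\otimes y_o$ is a contraction on the Hilbert direct sum, so $\|f_i-f_i'\|\le1/10$. Since $1.1^3-1<1/2$, it follows that
$$|\langle\Psi,f_1'\otimes f_2'\otimes f_3'\rangle|\ge\tfrac12\|\Psi\|_\vee.$$

Expand the left side into $L^{3r}$ terms, one for each triple of outcomes. In each term the sites of $R$ contribute a factor of modulus at most $1$. To the other factor we apply the first inequality in \eqref{cs}, with $V_i=g_{i,o_i}'$. On the side of $S$ we have $|V_i^*|\le e^{\Lambda/2}\sigma_{i,o_i}^{1/2}$, and $\sigma_{i,o_i}^{1/2}$ is a product over the sites of positive matrices of Hilbert--Schmidt norm $1$. That side is therefore at most $e^{3\Lambda/2}\gamma(\xi)^{2m}$. The other side is at most $8\,\Gamma^{2(N-r-m)}$, since $\|V_i\|_2\le2$. Altogether
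$$\tfrac12\,\Gamma^Ne^{-o(N)}\le\sqrt8\,L^{3r}e^{3\Lambda/4}\,\gamma(\xi)^m\,\Gamma^{N-r-m}.$$
Taking $m$-th roots and letting $N\to\infty$, we obtain $\Gamma^{1+\delta}\le e^{C_d'\delta}\gamma(\xi)$. It remains to let $\delta\to0$.
\end{proof}

\end{document}
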